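\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bc}[1]{\mathcal{#1}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}

\title{Imprecision of Single-Neuron Convex Relaxations:\\ A Four-Corner Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations bound the output of a neural network on a box of inputs, and the quality of these bounds depends on how the network encodes its function. Baader, M\"uller, Mao, and Vechev proved that for the maximum of two numbers no encoding is good enough: on every finite ReLU network computing it, even the tightest single-neuron relaxation is imprecise for some box. Their proof rewrites the network, layer by layer, into a single neuron. We give a short, direct proof that leaves the network unchanged. We record the values of all neurons at four corners of a small box and combine them with weights $\frac12,\frac12,\frac12,-\frac12$. The resulting vector (i) satisfies every constraint of the relaxation and (ii) has an output above the true maximum. The argument uses only continuity and the fact that convex sets contain midpoints.
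\end{abstract}

\section{Introduction}

Many methods for certifying neural networks replace the graph of each ReLU by a convex set and bound the output subject to the resulting constraints \citep{Ehlers17,WongK18,Zhang18,Singh19}. Two networks computing the same function can receive very different bounds, so one might hope that every continuous piecewise linear (CPWL) function has some encoding whose bounds are always exact.

The main theorem of \citet{Baader24} rules this out. No finite ReLU network encoding $\max(x_1,x_2)$ is analyzed precisely by the triangle relaxation ($\Delta$), the tightest single-neuron relaxation. To handle arbitrary depth, their proof develops a normal form for networks and rules for replacing subnetworks without loss of precision. Yet one feasible point is enough to show that a relaxation is loose. We therefore ask:
\begin{center}
\emph{Is there a single formula that gives such a point for every network encoding $\max$?}
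\end{center}

\paragraph{This Work: An Explicit Witness}
We show that there is. Let $T(x_1,x_2)$ list the inputs, all neuron values, and the output of the network at $(x_1,x_2)$. For a suitable $t$ and small $\epsilon>0$, the vector
\[
\tfrac12\big(T(t-\epsilon,t)+T(t,t-\epsilon)+T(t,t)-T(t-\epsilon,t-\epsilon)\big)
\]
is feasible for the relaxation on $[t-\epsilon,t]^2$. Its output is $t+\epsilon/2$, whereas the true maximum is $t$.

\paragraph{Key Results}
Checking this claim takes two short cases and gives the following:
\begin{itemize}
\item A self-contained proof of the theorem of \citet{Baader24}, for networks of any depth and width and with arbitrary skip connections.
\item One argument for all single-neuron relaxations and all dimensions $d\ge2$, with an explicit error of $\epsilon/2$ that is sharp for $d=2$.
\end{itemize}

\section{Background on Single-Neuron Relaxations}

This section describes networks and their relaxations as systems of constraints and recalls what it means for an analysis to be precise.

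\paragraph{Notation}
Bold letters are vectors, calligraphic letters are sets, and a box is a product of compact intervals. We number the $n$ ReLUs of a finite network $h\colon\R^d\to\R$ in order of evaluation. On input $\vx$, the network computes its output $z$ through
\begin{equation}\label{eq:affine}
v_i=A_i(\vx,y_1,\dots,y_{i-1})\quad(1\le i\le n),\qquad z=A_{n+1}(\vx,y_1,\dots,y_n),
\end{equation}
where the maps $A_i$ are affine and $y_i=\relu(v_i)=\max(v_i,0)$. A \emph{state} is any vector $\vs=(\vx,v_1,y_1,\dots,v_n,y_n,z)\in\R^{d+2n+1}$, and we write $v_i(\vs)$ and $y_i(\vs)$ for its coordinates. The \emph{trace} $T(\vx)$ is the state that the network actually computes from $\vx$. The map $T$ is continuous.

\subsection{Relaxations as Constraint Systems}

A single-neuron relaxation visits the ReLUs in order and weakens each equation $y_i=\relu(v_i)$ to a convex constraint \citep[see][]{Salman19}. This constraint must allow the correct value of $y_i$ for every value of $v_i$ that the earlier constraints leave possible.

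\begin{defi}[Single-Neuron Relaxation]\label{def:relaxation}
Given a network $h$ and a box $\bc{B}$, let $\bc{P}_0$ be the set of states that satisfy \eqref{eq:affine} and $\vx\in\bc{B}$. A \emph{single-neuron relaxation} of $h$ on $\bc{B}$ chooses, for $i=1,\dots,n$, a convex set $\bc{C}_i\subseteq\R^2$ with
\begin{equation}\label{eq:sound}
\big(v_i(\vs),\relu(v_i(\vs))\big)\in\bc{C}_i\qquad\text{for all }\vs\in\bc{P}_{i-1},
\end{equation}
and sets $\bc{P}_i=\{\vs\in\bc{P}_{i-1}\mid(v_i(\vs),y_i(\vs))\in\bc{C}_i\}$. The states in $\bc{P}_n$ are called \emph{feasible}.
\end{defi}

By \eqref{eq:sound} and induction on $i$, every trace $T(\vx)$ with $\vx\in\bc{B}$ is feasible.

\paragraph{Triangle ($\Delta$)}
The $\Delta$-relaxation derives bounds $l_i\le v_i\le u_i$ from the earlier constraints, so these bounds hold on $\bc{P}_{i-1}$. If $l_i<0<u_i$, it takes
\[
\bc{C}_i=\big\{(v,y)\;\big|\;y\ge0,\ y\ge v,\ y\le\tfrac{u_i}{u_i-l_i}(v-l_i)\big\}.
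\]
Otherwise it imposes $y=v$ (if $l_i\ge0$) or $y=0$ (if $u_i\le0$). In each case $\bc{C}_i$ contains the graph of $\relu$ over $[l_i,u_i]$, which gives \eqref{eq:sound}.

\paragraph{IBP and DeepPoly}
Interval bound propagation \citep[IBP;][]{Gowal18} and DeepPoly \citep{Singh19,Zhang18} enclose the graph of $\relu$ over $[l_i,u_i]$ in other convex sets. Thus Definition~\ref{def:relaxation} covers them as well.

\subsection{Definitions}

Each of these methods reports bounds on $z$ that are implied by its constraints. Whether they are found by linear programming, substitution, or interval arithmetic, the reported bounds therefore hold for every feasible state. We use the terminology of \citet{Baader24}:

\begin{defi}[Precise Expression]
Let $D$ be a relaxation method. A network $h$ \emph{encodes} $f\colon\bc{X}\to\R$ if $h=f$ on $\bc{X}$. It \emph{$D$-expresses $f$ precisely} if, in addition, $D$ reports the output range $[\min_{\bc{B}}f,\max_{\bc{B}}f]$ on every box $\bc{B}\subseteq\bc{X}$. Finite ReLU networks $D$-express a class of functions precisely if each member has such a network.
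\end{defi}

To refute precision, it thus suffices to find one box $\bc{B}$ and one feasible state with $z>\max_{\bc{B}}f$.

\section{Related Work}

We discuss the results closest to ours and identify the ideas we take from them.

\paragraph{Expressivity with IBP}
\citet{Baader20} show that continuous functions on compact domains can be approximated by ReLU networks whose IBP bounds are arbitrarily close to exact. \citet{Mirman22} show that exact IBP bounds can be unattainable, already for $|x|$.

\paragraph{Expressivity with $\Delta$}
The impossibility theorem for $\max$ is due to \citet{Baader24}, and theirs is the only earlier proof we know. They first localize at a generic point of the diagonal, using the decomposition into linear regions and the continuous dependence of the analysis on the box. They then put the network into a recursive normal form. A lemma on sums of convex hulls yields replacement rules for sums and compositions of ReLUs, and an induction with these rules reduces the network to one neuron. Finally, they determine this neuron's weights and compute its upper bound.

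From their proof we keep the idea of working near a generic diagonal point, and the observation that the bound fails at the top corner of the box. The witness takes the place of the normal form, the convex hull lemma, both replacement rules, the depth reduction, and the one-neuron computation. Our localization also needs less. We use the standard device of minimizing the number of vanishing coordinates, which requires only that $T$ be continuous.

\paragraph{Convex Barriers}
\citet{Salman19} place single-neuron methods in a common framework whose tightest member is $\Delta$. \citet{Mao26} construct particular networks on which even multi-neuron relaxations are imprecise. They too exhibit feasible but unreachable points, and they observe that the constraints of later layers do not remove feasible points of earlier ones. Condition \eqref{eq:sound} plays that role here. Their points lie in the convex hull of the reachable activations of a layer. Ours must work for every encoding of $\max$, and it combines whole traces with one negative weight.

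\section{Single-Neuron Relaxations for the Maximum Function}

We now construct the witness (Theorem~\ref{thm:main}) and deduce the impossibility result (Corollary~\ref{cor:main}). For intuition, Table~\ref{tab:example} shows the construction for the one-neuron encoding of $\max$. The ReLU has input and output zero at both diagonal corners, so in its coordinates the witness is a midpoint of two traces, which no convex constraint can exclude. In a general network, we choose the box so that every ReLU either behaves in this way or acts linearly on all the states involved. In the latter case, the negative weight does no harm.

\begin{table}[ht]
\centering
\caption{Four traces of $z=x_2+\relu(x_1-x_2)$ on $[0,1]^2$, and the witness $\vw$.}
\label{tab:example}
\smallskip
\begin{tabular}{@{}lccccc@{}}
\toprule
State & $x_1$ & $x_2$ & $v_1$ & $y_1$ & $z$\\
\midrule
$\va$ & $0$ & $1$ & $-1$ & $0$ & $1$\\
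$\vb$ & $1$ & $0$ & $1$ & $1$ & $1$\\
$\vp$ & $1$ & $1$ & $0$ & $0$ & $1$\\
$\vq$ & $0$ & $0$ & $0$ & $0$ & $0$\\
\midrule
$\vw=\frac12(\va+\vb+\vp-\vq)$ & $1$ & $1$ & $0$ & $1/2$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}[Four Corners]\label{thm:main}
Let $d\ge2$ and let $h$ be a finite ReLU network encoding $\max(x_1,\dots,x_d)$ on $[0,1]^d$. There is a $t\in(0,1)$ such that, for all sufficiently small $\epsilon>0$, every single-neuron relaxation of $h$ on $\bc{B}=[t-\epsilon,t]^d$ has a feasible state with output $t+\epsilon/2$.
\end{thm}

\begin{proof}
\textbf{First -- Witness.}
Choose $t\in(0,1)$ so that as few of the $v_i$ as possible vanish in $T(t,\dots,t)$, and let $\bc{Z}$ be the set of their indices. For $0<\epsilon<t$, put
\begin{align*}
\va&=T(t-\epsilon,t,\dots,t), & \vp&=T(t,\dots,t),\\
\vb&=T(t,t-\epsilon,\dots,t-\epsilon), & \vq&=T(t-\epsilon,\dots,t-\epsilon),
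\end{align*}
and
\[
\vw=\tfrac12(\va+\vb+\vp-\vq).
\]
The state $\vw$ has input $(t,\dots,t)\in\bc{B}$ and output $\frac12(t+t+t-(t-\epsilon))=t+\epsilon/2$. Since the four weights sum to $1$, it satisfies the affine equations \eqref{eq:affine}. Hence $\vw\in\bc{P}_0$.

\medskip\noindent\textbf{Second -- Signs.}
As $\epsilon\to0$, the states $\va,\vb,\vq,\vw$ tend to $\vp$. So for all small $\epsilon$, each $v_i$ with $i\notin\bc{Z}$ is positive in all five states or negative in all five. In particular, $\{i\mid v_i(\vq)=0\}\subseteq\bc{Z}$, and equality holds by the choice of $t$.

\medskip\noindent\textbf{Third -- Feasibility.}
Assume $\vw\in\bc{P}_{i-1}$. We show that $(v_i(\vw),y_i(\vw))\in\bc{C}_i$, that is, $\vw\in\bc{P}_i$.
\begin{itemize}
\item If $i\in\bc{Z}$, then $(v_i,y_i)=(0,0)$ in both $\vp$ and $\vq$. The pair $(v_i,y_i)$ of $\vw$ is thus the midpoint of the pairs of $\va$ and $\vb$. These lie in the convex set $\bc{C}_i$ because traces are feasible, and so does their midpoint.
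\item If $i\notin\bc{Z}$, then the four traces all satisfy $y_i=v_i$ (if the common sign is positive) or all satisfy $y_i=0$ (if it is negative). The state $\vw$ inherits this linear equation and has the same sign, so $y_i(\vw)=\relu(v_i(\vw))$. Now \eqref{eq:sound} applies.
\end{itemize}
By induction, $\vw\in\bc{P}_n$.
\end{proof}

Taking $d=2$ and $D=\Delta$ below recovers the main theorem of \citet{Baader24} together with its corollary:

\begin{cor}[Single-Neuron Impossibility]\label{cor:main}
Let $d\ge2$ and let $D$ be $\Delta$ or any other single-neuron relaxation. No finite ReLU network $D$-expresses $\max\colon\R^d\to\R$ precisely. Moreover, on every box $\bc{X}\subset\R^d$ with nonempty interior, finite ReLU networks fail to $D$-express the class of convex, monotone CPWL functions precisely.
\end{cor}

\begin{proof}
On the box of Theorem~\ref{thm:main}, the true maximum is $t$ and the reported upper bound is at least $t+\epsilon/2$. This proves the first claim, and the second for $\bc{X}=[0,1]^d$. For $\bc{X}=\prod_j[\alpha_j,\beta_j]$, use the convex, monotone CPWL function $\max_j\frac{x_j-\alpha_j}{\beta_j-\alpha_j}$. Rescaling the input coordinates reduces this to the previous case, since it maps boxes to boxes, keeps the $A_i$ affine, and leaves the $\bc{C}_i$ unchanged.
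\end{proof}

For $d=2$, the error in Theorem~\ref{thm:main} cannot be increased. As in the one-neuron computation of \citet{Baader24}, the $\Delta$-relaxation of $x_2+\relu(x_1-x_2)$ on $[t-\epsilon,t]^2$ gives $z\le\frac12(x_1+x_2+\epsilon)\le t+\epsilon/2$.

\section{Conclusion}

We have given a direct proof that single-neuron relaxations cannot express $\max$ precisely. One affine combination of four traces is feasible because (i) it satisfies all affine equations, (ii) it is a midpoint of true values at each ReLU whose input vanishes at the diagonal corners, and (iii) it obeys every other ReLU exactly. Its output exceeds the true maximum by half the side length of the box, whatever the depth, width, or wiring of the network.

\end{document}
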